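# FINITE TERMINATION OF THE PROXIMAL POINT ALGORITHM FOR PIECEWISE AFFINE MAPPINGS: A CRITERION UP TO DIMENSION THREE, UNDECIDABILITY FROM DIMENSION FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a piecewise affine nonexpansive mapping $q$ of $R^d$ with a fixed point, we ask when the iterates of $(I+q)/2$ become stationary from every starting point. Two explicit local conditions are necessary. They are sufficient if $d\le3$, and in every dimension if $q$ is piecewise isometric or arises from a subdifferential. For each $d\ge4$ the question is undecidable for rational $q$. From a given rational starting point, termination of the Douglas–Rachford method (ADMM) is decidable on solvable rational linear programs and undecidable on solvable rational convex quadratic programs.

**Key Words:** proximal point algorithm, finite termination, folding, quadratic programming, undecidability.

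## Introduction

Let $q:R^d\to R^d$ be a nonexpansive mapping whose set $F$ of fixed points is nonempty, and consider the iteration

$$x_{k+1}=p(x_k),\qquad p=(I+q)/2. \tag{0.1}$$

This is the proximal point algorithm for the maximal monotone operator $T=p^{-1}-I$, and it converges to a point of $F$ [19]. A sequence *terminates* if $x_k=x_{k+1}$ for some $k$. We call $q$ *terminating* if every sequence (0.1) terminates.

Spingarn [22] asked which conditions on $q$ guarantee termination. Sufficient conditions of sharpness type are due to Rockafellar [19], Luque [15] and Ferris [9]. Spingarn [21] proved termination of his projection method for strictly feasible linear inequalities. With Lawrence [13] he explained that result through a theory of *foldings*, the nonexpansive piecewise isometries. Later sufficient conditions for the Douglas–Rachford method appear in [1], [2], [14]. A class of functions of one variable is settled in [3], and pairs of planar cones are treated in [7].

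Here we answer the question for piecewise affine $q$. For $z\in F$ there is then a unique positively homogeneous mapping $p_z$ with $p(z+u)=z+p_z(u)$ for small $u$. Let $L$ be the subspace parallel to the affine hull of $F$, and consider the conditions

(A) for some $z\in F$, $p_z$ is the orthogonal projection onto $L$;

(B) there are no $z\in F$, $u\ne0$ and $0<\lambda<1$ with $p_z(u)=\lambda u$.

Every terminating $q$ satisfies both. We prove the converse when $d\le3$, and in all dimensions when $T$ is a subdifferential or $q$ is a folding (Theorem 1). The last case follows quickly from [13]. The case $d=3$ rests on Brouwer's theory of plane homeomorphisms.

In dimension four the criterion fails, and no effective criterion can replace it: no algorithm decides whether a rational piecewise affine nonexpansive mapping of $R^4$ is terminating (Theorem 2). A terminating piecewise affine mapping needs only a bounded number of steps on the unit ball, but in $R^4$ this number is not bounded by any computable function of the size of the data.

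For a single sequence there is a similar boundary between linear and quadratic programming. For solvable problems with rational data, termination of the Douglas–Rachford method from a given rational point is decidable for linear programs. It is undecidable for convex quadratic programs, even with a fixed, large number of variables (Theorem 3). All of these statements concern exact arithmetic.

Undecidability is familiar for general piecewise affine mappings, both for one trajectory [17], [20] and for all trajectories [5]. The mappings used there are not of the form (0.1), and that form is a serious restriction: $p$ and $I-p$ are both monotone, and a positively homogeneous $p$ reaches the origin in one step or never (Lemma 1). We use Moore's coding of machines [17], Bennett's reversible computation [4], and a theorem of Kari and Ollinger [12]. The trap in §III is modelled on Wilson's plugs for flows [26]. Obtaining a mapping as a rescaled iterate of one near the identity is an idea from smooth dynamics; see [24].

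Local properties of (0.1) are collected in §I. The criterion is proved in §II, undecidability in dimension four in §III, and the results on linear and quadratic programs in §IV.

## I. Background

From now on $q$ is *piecewise affine*: $R^d$ is a finite union of convex polyhedra on each of which $q$ is affine. It is a *folding* if these restrictions are isometries. It is *rational* if it is given by a list of such polyhedra and affine mappings with rational coefficients. We use Tarski's theorem [23] that first-order sentences about the ordered field of real numbers are decidable. We write $t_+=\max(t,0)$, and $K^\circ$ for the polar cone of $K$.

Nonexpansiveness of $q$ is equivalent to

$$\langle p(x)-p(y),\,(x-p(x))-(y-p(y))\rangle\ge0\quad\text{for all }x,y. \tag{1.1}$$

Such $p$ are called *proximal*. They are exactly the mappings $(I+T)^{-1}$ with $T$ maximal monotone [16].

Each $p_z$ is proximal and piecewise linear. It depends only on which polyhedra contain $z$ and which of their inequalities are active there, so there are finitely many different $p_z$. Balls centered at $z$ are invariant under $p$, so for small $u$,

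$$p^k(z+u)=z+p_z^k(u),\qquad k=0,1,\dots \tag{1.2}$$

A *null sequence* of a positively homogeneous proximal mapping $P$ is a sequence $u_{k+1}=P(u_k)$ of nonzero vectors tending to $0$. By (1.2),

$$q\text{ is terminating if, and only if, no }p_z\text{ has a null sequence.} \tag{1.3}$$

**Lemma 1.** *Let $P$ be proximal and positively homogeneous, with cone of fixed points $K$, and let $N=P^{-1}(0)$.*

*i. If $u_k=P^k(u_0)\to0$, then $u_k\in K^\circ\cap N^\circ$ for $k\ge1$. If also $u_1\neq0$, then $(u_k)$ is a null sequence.*

*ii. If $\pm e\in K$, then $\langle e,u-P(u)\rangle=0$ and $P(u+e)=P(u)+e$ for all $u$.*

*Proof.* Apply (1.1) to $u$ and $te$ with $e\in K$, and then to $u$ and $ty$ with $y\in N$. Letting $t\to\infty$ gives

$$\langle e,u-P(u)\rangle\le0,\qquad \langle y,P(u)\rangle\le0 .$$

Since $u_k=\sum_{j\ge k}(u_j-u_{j+1})$, the first assertion follows. A nonzero element of $N^\circ$ is not in $N$, which gives the second.

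The first assertion of (ii) is now clear. Put $\delta=P(u)+e-P(u+e)$. Then $\langle e,\delta\rangle=0$, and (1.1) for $u+e$ and $u$ reads $\langle e-\delta,\delta\rangle\ge0$. So $\delta=0$. □

**Lemma 2.** *If $q$ is terminating, the number of steps is bounded on each bounded set.*

*Proof.* We show by induction on $d$ that if all sequences of a positively homogeneous, piecewise linear, proximal $P$ terminate, then $P^{n+1}=P^n$ for some $n$. Applied to each $p_z$, this makes the number of steps of (0.1) locally bounded, which suffices.

The case $d=0$ is trivial. Let $0\ne e\in K$. The local mapping $P_e$ fixes $\pm e$. By Lemma 1(ii) it is the product of the identity on $Re$ with a mapping of $e^\perp$, to which the induction hypothesis applies. So the number of steps of $P$ is bounded near $e$.

Let $v$ be a unit vector in the range of $P$. By Lemma 1(i) its sequence does not end at $0$. It therefore ends at some $e\ne0$, and the number of steps is bounded near $v$. The range of $P$ is a finite union of polyhedral cones, so its unit vectors form a compact set. Homogeneity finishes the proof. □

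We also need the principal result of Lawrence and Spingarn, restated in [22, Final Report, Theorems 1 and 2].

**Lemma 3** ([13]). *Let $2P-I$ be a positively homogeneous folding, and let $u_k=P^k(u_0)\to0$. There is a subspace $V$ such that, for all large $j$, the convex cone generated by $\{u_k:k\ge j\}$ is $V$. The restriction of $P$ to $V$ is a linear isomorphism of $V$.*

## II. The Criterion

Say that a null sequence *spirals* if the closed convex cone generated by one of its tails is a subspace. We show first that (A) excludes spirals. It then remains to see when a null sequence that does not spiral forces an eigenvector.

**Lemma 4.** *A terminating $q$ satisfies* (A) *and* (B). *If* (A) *holds, no null sequence of any $p_z$ spirals.*

*Proof.* Let $q$ be terminating. Condition (B) follows from (1.3). For (A), take $z$ in the relative interior of the convex set $F$, so that $P=p_z$ has $K=L$. By Lemma 1(ii), a sequence starting at $u\in L^\perp$ stays in $L^\perp$. Its limit lies in $L$ and so is $0$. By Lemma 1(i) and (1.3), $P(u)=0$. Lemma 1(ii) now shows that $P$ is the projection onto $L$.

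Next let (A) hold at $z_0$, and suppose that a null sequence of $P=p_z$ spirals. The subspace generated by its tail lies in $K^\circ$, hence in $K^\perp=L^\perp$. So there is $u\in L^\perp$ with $0\neq P(u)\in L^\perp$. For small $y\in L^\perp$ we have $p(z_0+y)=z_0$, and for small $t>0$, (1.1) gives

$$\langle z-z_0+tP(u),\ t(u-P(u))-y\rangle\ge0 .$$

The term $z-z_0\in L$ contributes nothing. Dividing by $t$ and letting $t\downarrow0$ gives $\langle P(u),y\rangle\le0$. This is false when $y$ is a small positive multiple of $P(u)$. □

**Lemma 5.** *Let $T$ be the subdifferential of a closed proper convex function. If some $p_z$ has a null sequence, then* (B) *fails.*

*Proof.* By [18], $p$ is the gradient of a convex function. So $P=p_z$ is the gradient of the convex function $\Phi(u)=\frac12\langle u,P(u)\rangle$. We use the ascent argument for the power method (cf. [11]). With $v_k=u_k/|u_k|$,

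$$\Phi(v_{k+1})-\Phi(v_k)\ge\langle P(v_k),v_{k+1}-v_k\rangle=|P(v_k)|\,(1-\langle v_k,v_{k+1}\rangle).$$

Hence $|P(v_k)|\ge2\Phi(v_k)\ge2\Phi(v_0)\ge|P(v_0)|^2>0$. As $\Phi$ is bounded on the unit sphere, $v_{k+1}-v_k\to0$. A cluster point $v$ thus satisfies $P(v)=\lambda v$ with $0<\lambda\le1$. Since $v\in K^\circ$, we have $\lambda\ne1$. □

In dimension three, the following form of Brouwer's translation lemma takes the place of $\Phi$.

**Lemma 6** (see [10, Proposition 1.3]). *Let $G$ be an orientation preserving homeomorphism of the plane without fixed points. If $U$ is an open topological disc and $G(U)\cap U=\emptyset$, then $G^n(U)\cap U=\emptyset$ for all $n\ge1$.*

**Lemma 7.** *Let $P$ be proximal and positively homogeneous on $R^d$, $d\le3$, with no eigenvalue in $(0,1)$. Then every null sequence of $P$ spirals.*

*Proof.* Taking the product with a zero mapping, we may assume $d=3$. Suppose that the closed convex cone $C$ generated by $\{u_k:k\ge1\}$ is not a subspace. On the unit sphere $S^2$ put

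$$\Sigma=C\cap S^2,\qquad \Omega=S^2\setminus(K\cup N).$$

The set $\Omega$ is open, and it contains $\Sigma$ by Lemma 1(i). Choose $c\in C$ with $-c\notin C$. Normalizing $(1-t)v+tc$ contracts $\Sigma$ to a point within itself. Let $\Omega_0$ be the component of $\Omega$ that contains $\Sigma$.

For $0\le t<1$, the mapping $P_t=(1-t)I+tP$ is Lipschitz and strongly monotone, hence a homeomorphism of $R^3$. It is also positively homogeneous, so

$$g_t(v)=P_t(v)/|P_t(v)|$$

defines an isotopy of $S^2$ starting at the identity. This isotopy fixes every point outside $\Omega$, and so preserves $\Omega_0$. On $\Omega$ the formula is defined and jointly continuous up to $t=1$.

For $0<t\le1$, a fixed point of $g_t$ is an eigenvector of $P$. Its eigenvalue lies in $[0,1]$ by (1.1), and so is $0$ or $1$. Thus $g_t$ has no fixed point in $\Omega$. A mapping of $S^2$ homotopic to the identity has a fixed point, so $\Omega_0\ne S^2$. The universal cover of $\Omega_0$ is therefore a plane.

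Let $v_k=u_k/|u_k|$, so that $g_1(v_k)=v_{k+1}$, and let $v\in\Sigma$ be a cluster point. Choose a small open cap $U$ about $v$ with $\bar U\subset\Omega_0$ and $g_1(\bar U)\cap\bar U=\emptyset$. Choose $k,n\ge1$ with $v_k,v_{k+n}\in U$. For $t$ near $1$,

$$g_t(U)\cap U=\emptyset,\qquad g_t^n(v_k)\in U .$$

Let $\gamma_t$ be the loop formed by the arcs $s\mapsto g_s(g_t^j(v_k))$, $0\le s\le t$, for $j=0,\dots,n-1$, followed by the geodesic in $U$ back to $v_k$. Since $C$ is convex, $\gamma_1$ lies in $\Sigma$ and is contractible there. Also $\gamma_t\to\gamma_1$ uniformly. So we may fix $t<1$, near $1$, such that $\gamma_t$ is contractible in $\Omega_0$.

Lift the isotopy $(g_s)_{0\le s\le t}$ to the universal cover, starting at the identity. It ends at an orientation preserving homeomorphism $G$ without fixed points. A lift $\tilde U$ of $U$ satisfies $G(\tilde U)\cap\tilde U=\emptyset$. But $\gamma_t$ lifts to a closed loop, so $G^n(\tilde U)$ meets $\tilde U$. This contradicts Lemma 6. □

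**Theorem 1.** *Let $q$ be a piecewise affine nonexpansive mapping of $R^d$ with a fixed point. Suppose that $d\le3$, or that $T$ is a subdifferential, or that $q$ is a folding. Then $q$ is terminating if, and only if,* (A) *and* (B) *hold. For rational $q$ in these classes, it is decidable whether $q$ is terminating.*

*Proof.* Necessity is Lemma 4. If (A) and (B) hold, null sequences are excluded by Lemmas 4 and 7 in the first case, by Lemma 5 in the second, and by Lemmas 3 and 4 in the third. Now apply (1.3). Both conditions are first-order sentences. □

The proof shows that (B) alone suffices for subdifferentials, and (A) alone for foldings.

## III. Dimension Four

We now build a monotone operator around a Turing machine. Two coordinates carry the tape. The ratio of the other two increases along each sequence, driving it toward a region where it terminates. The increase stops only while the machine is running correctly.

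A machine has finitely many states $s=0,1,\dots$, symbols $0,\dots,m-1$, and a two-sided tape. A state has either a single instruction, which moves the head by one cell and selects a new state, or else at most one instruction for each scanned symbol, which overwrites that symbol and selects a new state. The machine halts when no instruction applies. It is *reversible* if no configuration has two predecessors. It is *immortal* if some configuration, with arbitrary tape contents, never leads to a halt.

**Lemma 8** ([12]). *It is undecidable whether a given reversible machine is immortal.*

Following [17], code the configuration with state $s$ and tape $(a_i)$, the head being at $0$, by the point

$$\zeta=\Big(2s+\sum_{i\ge0}\frac{2a_i}{(2m)^{i+1}},\ \sum_{i\ge1}\frac{2a_{-i}}{(2m)^{i}}\Big).$$

Let $J=[0,1]$ and $J_a=[\frac{2a}{2m},\frac{2a+1}{2m}]$. An instruction leading from $s$ to $s'$ acts on codes by the following mappings of rectangles, each increasing and affine in each coordinate separately:

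$$\begin{aligned}
&\text{overwrite }a\text{ by }a': &&(2s+J_a)\times J\to(2s'+J_{a'})\times J,\\
&\text{move right (all }a): &&(2s+J_a)\times J\to(2s'+J)\times J_a,\\
&\text{move left (all }a): &&(2s+J)\times J_a\to(2s'+J_a)\times J.
\end{aligned}\tag{3.1}$$

List these as $D_i\to D_i'$. The $D_i$ are pairwise disjoint, so we obtain a mapping $\theta$ on their union. If the machine is reversible, the $D_i'$ are pairwise disjoint too, since two that met would share a code.

Call a continuous mapping with compact domain *persistent* if it has arbitrarily long finite orbits within its domain. By compactness this is equivalent to having an infinite forward orbit, and also to having an infinite backward orbit.

**Lemma 9.** *The machine is immortal if, and only if, $\theta$ is persistent.*

*Proof.* An infinite run gives an infinite orbit. For the converse, decode each $t\in J$ as follows. If $t\in J_a$, its symbol sequence is $a$ followed by that of $2mt-2a$. If $t$ lies in no $J_a$, its sequence consists of zeros. By (3.1), this decoding turns each orbit of $\theta$ into a run. □

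**Lemma 10.** *From a reversible machine one can compute a finite union $E\subset[-1,1]^2$ of disjoint rational rectangles, and a nowhere vanishing $V:E\to R^2$, rational and affine on each rectangle, such that*

*i. in the maximum norm, $V$ is bounded by $1/12$ and is $\frac1{12}$-Lipschitz;*

*ii. $I+V$ is persistent if, and only if, the machine is immortal.*

*Proof.* The $D_i$ can be moved continuously to the $D_i'$ through families of disjoint rectangles with sides parallel to the axes. To do so, shrink them about their centers, move the centers without collisions, and expand them again. During this motion the side lengths and mutual distances are bounded away from zero.

Subdividing the motion and rounding, we get, for every large $n$, families $D^0,\dots,D^n$ of disjoint rational rectangles leading from the $D_i$ to the $D_i'$. The coordinatewise increasing affine bijections $\theta_j:D^j\to D^{j+1}$ have composition $\theta$, and each $\theta_j-I$ is $\frac1{12}$-Lipschitz.

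Take rational points $\omega_0,\dots,\omega_{n-1},\omega_n=\omega_0$ close to the successive vertices of a regular $n$-gon of radius $1/2$ about the origin. For large $n$, the mapping $\omega_j\mapsto\omega_{j+1}-\omega_j$ has bound and Lipschitz constant strictly below $1/12$. Define

$$E=\bigcup_{j<n}(\omega_j+\varepsilon D^j),\qquad (I+V)(\omega_j+\varepsilon\zeta)=\omega_{j+1}+\varepsilon\theta_j(\zeta).$$

For small rational $\varepsilon>0$, property (i) holds, $V$ has no zero, and $n$ steps of $I+V$ reproduce one step of $\theta$. So (ii) follows from Lemma 9. The requirements on the rectangles, the $\omega_j$ and $\varepsilon$ are decidable, so these data can be found by enumeration. □

Write points of $R^4$ as $x=(\xi,b,c)$ with $\xi\in R^2$, and put

$$Q=\{x:|\xi|_\infty\le b\},\qquad \Gamma=\{t(\zeta,1,1):t\ge0,\ \zeta\in E\}\subset Q,$$

$$\chi(x)=\big(\min(b,c)-\mathrm{dist}_\infty(x,\Gamma)\big)_+ .$$

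Define $W=2tV(\zeta)$ on $\Gamma$ and $W=0$ on $\{c\le0\}$. For two points of $\Gamma$, Lemma 10(i) gives

$$|W(x)-W(x')|_\infty\le\tfrac16\big(|t-t'|+t'|\zeta-\zeta'|_\infty\big)\le\tfrac12|x-x'|_\infty .$$

Also $|W|_\infty\le c/6$ on $\Gamma$. So $W$ is $\frac12$-Lipschitz on $\Gamma\cup\{c\le0\}$ in the maximum norm. Extend each component, with the same constant, by McShane's formula

$$W_i(x)=\min\{W_i(y)+\tfrac12|x-y|_\infty:\ y\in\Gamma\cup\{c\le0\}\}.$$

This is a minimum of finitely many value functions of linear programs. Thus $W$, like $\chi$, is rational, piecewise linear and positively homogeneous. Now set

$$S(x)=\Big(\xi+W(x),\ \ b-\frac{c-\chi(x)}4,\ \ c_++\frac{b-\chi(x)}4\Big),\qquad T=S+N_Q, \tag{3.2}$$

where $N_Q$ is the normal cone mapping of $Q$.

On $\{c\ge0\}$, $S$ is the sum of the identity, a skew linear mapping, and $(W,\chi/4,-\chi/4)$. The last term has four $\frac12$-Lipschitz components, so it is nonexpansive in the Euclidean norm. On $\{c\le0\}$, $S$ is $(\xi,b,0)$ plus a skew linear mapping. Being continuous and monotone on both half-spaces, $S$ is monotone. Hence $T$ is maximal monotone.

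The graph of $T$ is a computable finite union of rational polyhedral cones. So $p=(I+T)^{-1}$ and $q=2p-I$ are rational, piecewise linear and positively homogeneous. The relation $x'=p(x)$ says that $x'\in Q$ and, with $\chi'=\chi(x')$,

$$\xi=2\xi'+W(x')+\nu,\qquad b=2b'-\frac{c'-\chi'}4-\mu,\qquad c=c'+c'_++\frac{b'-\chi'}4 \tag{3.3}$$

for some $(\nu,-\mu,0)\in N_Q(x')$. Such normals satisfy $|\nu|_1\le\mu$, and when $b'=0$ this is the only restriction. Note that $0\le\chi'\le\min(b',c'_+)$.

**Lemma 11.** *The mapping $q$ defined by* (3.2) *satisfies* (A) *and* (B). *It is terminating if, and only if, $I+V$ is not persistent.*

*Proof.* Substitution in (3.3) shows that

$$p(\xi,b,c)=(0,0,c)\quad\text{if}\quad 4(|\xi|_1+|b|)\le-c. \tag{3.4}$$

By the last equation of (3.3), a fixed point has $c\le0$ and $b=0$. Thus $F=\{(0,0,c):c\le0\}$. By (3.4), $p_z$ is the projection onto $L$ for each $z\in F\setminus\{0\}$. This proves (A).

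Along any sequence, $c_k$ is nonincreasing. If its limit is negative, the sequence terminates by (3.4). If $c_k$ is eventually zero, then so is $b_k$, and hence $x_k$. A sequence that does not terminate therefore has $c_k>0$ for all $k$.

When $c'>0$, (3.3) gives

$$cb'-bc'=\tfrac14\big[b'(b'-\chi')+c'(c'-\chi')\big]+\mu c'\ \ge\ 0. \tag{3.5}$$

So $b_k/c_k$ is nondecreasing. Equality in (3.5) forces $\chi'=c'$ and $\mu=0$, hence $x'\in\Gamma$ and $\nu=0$. Consequently, if a sequence has $c_k>0$ and constant ratio $b_k/c_k$, then for some $t>0$ and all $k\ge1$,

$$x_k=2^{-k}t\,(\zeta_k,1,1),\qquad \zeta_k\in E,\qquad \zeta_k=\zeta_{k+1}+V(\zeta_{k+1}). \tag{3.6}$$

An eigenvector of $p_0=p$ with eigenvalue in $(0,1)$ would generate such a sequence with $\zeta_k$ constant. As $V$ has no zero, (B) holds.

Now take any sequence that does not terminate. By (3.3), $b\le2b'$ and $c\ge b'/4$, so $b_k/c_k\le8$. It follows that $c\le2c'+b'/4\le4c'$. Since $x_k\in Q$ for $k\ge1$, the points $x_k/c_k$ are bounded. Let $y$ be a cluster point. Then $p^j(y)$ is a cluster point of $x_{k+j}/c_k$. Its last coordinate is at least $4^{-j}$, and its ratio is $\lim b_k/c_k$. By (3.6), $I+V$ has an infinite backward orbit.

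Conversely, given an infinite backward orbit, formula (3.6) defines a null sequence of $p$. □

**Theorem 2.** *Let $d\ge4$. No algorithm decides whether a given rational piecewise affine nonexpansive mapping of $R^d$ is terminating. This remains true for positively homogeneous mappings that satisfy* (A) *and* (B). *Among the terminating ones, the largest number of steps needed from the unit ball is finite, but is not bounded by any computable function of the length of the description.*

*Proof.* For $d=4$, combine Lemmas 8, 10 and 11. For $d>4$, take the product with an identity mapping. Finiteness is Lemma 2. A computable bound $n$ would let us decide termination of homogeneous mappings by testing the first-order sentence $p^{n+1}=p^n$. □

## IV. Linear and Quadratic Programs

Consider the problem

$$\text{minimize }\tfrac12\langle x,Hx\rangle+\langle c,x\rangle\quad\text{subject to }Ax=b,\ x\ge0, \tag{4.1}$$

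with $H$ symmetric and positive semidefinite, and with $Ax=b$ consistent. Let $f$ be the objective plus the indicator function of $\{Ax=b\}$, and let $\mathrm{abs}$ denote the componentwise absolute value. The Douglas–Rachford method for (4.1) is the iteration (0.1) with

$$q=\big(2(I+\partial f)^{-1}-I\big)\circ\mathrm{abs}. \tag{4.2}$$

It is the usual ADMM for (4.1), with unit penalty [6, §5.2]. The solutions of (4.1) are the positive parts of the fixed points of $q$. If $H=0$, then $q$ is a folding.

The mapping (4.2) has the form

$$q(z)=M\,\mathrm{abs}(z)+\bar z,\qquad M=M^T,\quad \|M\|\le1. \tag{4.3}$$

Conversely, every rational mapping (4.3) comes from a rational problem (4.1). To see this, let $Z=(I+M)/2$, let $Z^\dagger$ be its pseudoinverse, and let $\Pi$ be the projection onto its range. Define $f$ on the points $\bar z/2+u$, $u\in\mathrm{range}(Z)$, as $\frac12\langle u,(Z^\dagger-\Pi)u\rangle-\frac12\langle\bar z,u\rangle$. Then $Z^\dagger-\Pi$ is positive semidefinite and $(I+\partial f)^{-1}(y)=Zy+\bar z/2$.

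The operator of §III is not of the form (4.3), so a new construction is needed. Our first lemma describes iterations that can be embedded in (4.3). Its hypothesis is a multiplier inequality of the kind used to certify Lipschitz constants of neural networks [8]; a related factorization appears in [25].

**Lemma 12.** *Let $P(\xi)=X\xi+\sum_j\langle\ell_j,\xi\rangle_+a_j$, with rational matrix $X$ and rational vectors $\ell_j,a_j$. Let rational $\lambda_j>0$ be given such that, for all $\xi$ and all real $r_j$,*

$$\langle\xi',\xi-\xi'\rangle+\sum_j\lambda_jr_j\big(r_j-\langle\ell_j,\xi\rangle\big)\ge0,\quad\text{where }\xi'=X\xi+\sum_jr_ja_j. \tag{4.4}$$

*For rational $\xi_0$, one can compute a solvable rational problem* (4.1) *and a rational starting point whose Douglas–Rachford sequence is the image of $(P^k(\xi_0))$ under an injective affine mapping. The number of variables depends only on the $\ell_j$ and $\lambda_j$.*

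*Proof.* In the variables $s_j=2r_j-\langle\ell_j,\xi\rangle$, inequality (4.4) becomes

$$|2\xi'-\xi|^2\le\Big(|\xi|^2-\sum_j\lambda_j\langle\ell_j,\xi\rangle^2\Big)+\sum_j\lambda_js_j^2 .$$

Taking $s=0$ shows that the form in parentheses is positive semidefinite. Every nonnegative rational is a sum of four rational squares. Hence this form equals $|G_0\xi|^2$ for a rational matrix $G_0$. Likewise $\sum\lambda_js_j^2=|Ds|^2$, where $D$ is rational and nonnegative with at most one nonzero entry in each row.

Put $G_1\xi=D(\langle\ell_j,\xi\rangle)_j$ and $G\xi=(G_0\xi,G_1\xi)$. Then $G$ is an isometry. The rule $(G_0\xi,Ds)\mapsto2\xi'-\xi$ defines a nonexpansive linear mapping on a rational subspace. Extend it by zero on the orthogonal complement, and follow it by $G$. Taking $r_j=\langle\ell_j,\xi\rangle_+$, we find that the resulting rational matrix $C$ satisfies $\|C\|\le1$ and

$$G(2P(\xi)-\xi)=C\big(G_0\xi,\ \mathrm{abs}(G_1\xi)\big).$$

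In particular $|P(\xi)|\le|\xi|$.

Let the vector $o$ have rational entries at least $|\xi_0|$ in the rows of $G_0$, and zeros elsewhere. Define

$$M=\frac12\begin{pmatrix}C+C^T&C-C^T\\ C^T-C&-C-C^T\end{pmatrix},\qquad \bar z=(o-Co,\ Co-o),$$

and $z(\xi)=(o+G\xi,\,-o-G\xi)$. The matrix $M$ is symmetric. It sends $(v,v)$ to $(Cv,-Cv)$ and $(v,-v)$ to $(C^Tv,C^Tv)$, so $\|M\|\le1$.

For $|\xi|\le|\xi_0|$, both halves of $\mathrm{abs}(z(\xi))$ equal $o+(G_0\xi,\mathrm{abs}(G_1\xi))$. So the mapping (4.3) satisfies $p(z(\xi))=z(P(\xi))$. In particular $z(0)$ is a fixed point, and the problem is solvable. □

Fix a machine, not necessarily reversible, for which halting is undecidable. Its *inputs* are the configurations with finitely many nonzero symbols, which have rational codes.

**Lemma 13.** *There are a rational mapping $V(w)=\sum_i\langle\ell_i,w\rangle_+a_i$ with $|\ell_i|\le1$ and $\sum|a_i|<1/8$, a rational linear functional $\psi$ of norm at most $1$, and a rational $\psi_0>0$ with the following property. From each input one can compute a rational $w_0$ with $\psi(w_0)=\psi_0$, such that the sequence $w_{k+1}=w_k+V(w_k)$ satisfies*

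*i. $|w_k|\le1/12$ for all $k$;*

*ii. for each $k$, either $\psi(w_k)\le0$ or $w_k=w_0$;*

*iii. $w_k=w_0$ for some $k\ge1$ if, and only if, the machine halts on that input.*

*Proof.* We first make the run reversible, as in [4]. Let $\zeta^0,\zeta^1,\dots$ be its codes, and let $D_1,\dots,D_n$ be the domains in (3.1). Record the history by $h^0=0$ and

$$h^{k+1}=(h^k+2i)/(2n+1)\quad\text{when }\zeta^k\in D_i .$$

Define points $Y_k=(\zeta,h,\sigma)\in R^4$ as follows. Begin with $Y_0=(\zeta^0,0,1)$ and continue with $(\zeta^0,h^0,0),(\zeta^1,h^1,0),\dots$. If the machine halts, change $\sigma$ to $1$, retrace the run backward to $Y_0$, and repeat. Thus $Y_0$ recurs exactly when the machine halts. The functional $\phi(Y)=\sigma-(2n+1)h$ equals $1$ at $Y_0$ and is nonpositive at every $Y_k\ne Y_0$.

The $Y_k$ are nonnegative and bounded independently of the input. Each $Y_{k+1}$ is obtained from $Y_k$ by one of finitely many rational affine mappings $\Theta_B$, selected by which of finitely many disjoint compact boxes $B$ contains $Y_k$. (For $\sigma=0$ the selection depends on $\zeta$, and for $\sigma=1$ on $h$.) Hence, for a large integer $\Lambda$, in each coordinate,

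$$Y_{k+1}=\sum_B\big(\Theta_B(Y_k)-\Lambda\,\mathrm{dist}_1(Y_k,B)\big)_+ . \tag{4.5}$$

Each distance here is itself a sum of positive parts of affine functions. Exchanging the roles of $\sigma=0$ and $\sigma=1$ gives a formula of the same kind for $Y_k$ in terms of $Y_{k+1}$.

Next we break each step into *shears* $y\mapsto y+\alpha(y)_+e$, where $\pm e$ is a coordinate vector and $\alpha$ is rational, affine and constant along $e$. Give $y$ two blocks of four coordinates, and scratch coordinates that are initially zero. By shears we can write the distances in (4.5) into the scratch coordinates, add (4.5) to the second block, and erase the distances. The same procedure with the inverse formula clears the first block. Adding the second block to the first, and then subtracting the first from the second, completes the passage

$$(Y_k,0)\to(Y_k,Y_{k+1})\to(0,Y_{k+1})\to(Y_{k+1},0).$$

This uses a fixed list of shears $(\alpha_i,e_i)$, $1\le i\le l$, and all intermediate values are uniformly bounded.

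Finally we slow the shears down with a clock. For a large integer $\nu$, take $2l\nu$ rational points $\omega_j$ close to the successive vertices of a regular polygon inscribed in the unit circle. Divide them, starting at $\omega_0$, into $2l$ consecutive arcs of $\nu$ points. The clock $\omega$ advances cyclically by one point at each step.

Introduce scalars $u_1,\dots,u_l$, initially zero. At each step add $\alpha_i(y)/\nu$ to $u_i$ if $\omega$ is in arc $2i-1$, and subtract it if $\omega$ is in arc $2i$. Simultaneously add $\frac1\nu\sum_i(u_i)_+e_i$ to $y$. During these two arcs $\alpha_i(y)$ is constant, and $u_i$ runs through its multiples by

$$0,\ \tfrac1\nu,\ \dots,\ \tfrac{\nu-1}\nu,\ 1,\ \tfrac{\nu-1}\nu,\ \dots,\ \tfrac1\nu$$

before returning to zero. These factors sum to $\nu$, so exactly the $i$th shear is performed.

Let $w=(1,\omega,\varepsilon y,\varepsilon u)$, with $0<\varepsilon\le1$ rational. The first coordinate lets us write affine functions as linear functions of $w$. We must express the increments in the required form.

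For each arc choose a rational affine $\beta$, with coefficients bounded by $2$, that is positive on the arc and negative at the other clock points. If $\varepsilon$ is small enough, then

$$\big(\varepsilon\alpha_i(y)+\beta(\omega)\big)_+-\beta(\omega)_+$$

equals $\varepsilon\alpha_i(y)$ on the arc and zero elsewhere. So the increments of $\varepsilon u$ and $\varepsilon y$ are sums of a fixed number of terms $\langle\ell,w\rangle_+a$ with $|\ell||a|=O(1/\nu)$.

The increment of $\omega$ is a rational linear mapping of norm $O(1/\nu)$, up to errors that we may make as small as we please after $\nu$ is fixed. Linear terms are covered by $t=t_+-(-t)_+$. The error at $\omega_j$ is corrected by one more term, using an affine function that is positive at $\omega_j$ and negative at the other clock points.

Altogether $\sum|\ell_i||a_i|=O(1/\nu)$. For large $\nu$, rescaling the individual terms gives the stated bounds on $V$.

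Let $\psi(w)=\varepsilon\phi(Y)-\beta_0(\omega)$, where $Y$ is the first block of $y$, and $\beta_0$ is a rational affine function that is zero at $\omega_0$ and positive at the other clock points. For small $\varepsilon$, properties (ii) and (iii) hold. Multiplying $w_0$ and $\psi$ by fixed small positive rationals gives the remaining bounds. □

It remains to turn a return to $w_0$ into an exact arrival at a fixed point. We attach a planar system that approaches the origin along an unstable ray. The return pushes it off that ray, and on its way to a fixed point it cancels $w$.

**Theorem 3.** *Consider the problem of deciding whether the sequence* (0.1) *from a given rational point terminates.*

*i. It is decidable for rational foldings with a fixed point. In particular, it is decidable for the Douglas–Rachford method on solvable rational linear programs.*

*ii. There is an integer $d$ such that it is undecidable for the Douglas–Rachford method on solvable rational convex quadratic programs* (4.1) *in $d$ variables.*

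*Proof.* (i) For $k=0,1,\dots$, answer yes if $x_k=x_{k+1}$. Otherwise test the following first-order sentence: there are $z\in F$ and an affine set $\mathcal V$ containing $z$ and $x_k$, such that $p$ maps $\{x\in\mathcal V:|x-z|\le|x_k-z|\}$ injectively into itself. If it holds, answer no; injectivity shows that this is correct. If the sequence does not terminate, then by (1.2) and Lemma 3 the sentence holds for large $k$. So the procedure always stops.

(ii) Take the data of Lemma 13. Fix $n\ge2$ so large that $\kappa=15\cdot2^{1-n}/\psi_0\le1$, and put $w^*=w_{n+1}/4$. For $\xi=(s,t,w)$ let

$$r_1=s_+,\quad r_2=(2s+t)_+,\quad r_3=(s+2t)_+,\quad r_4=\big(\kappa(2s-t)+\psi(w)\big)_+,$$

$$\Delta=\tfrac{r_1}{6}(1,0)+\tfrac{r_2}{18}(2,1)+\tfrac{r_3}{36}(1,2)+\tfrac{\kappa r_4}{60}(2,-1),\qquad \tau=3r_1-2r_2+r_3,$$

and define

$$P(s,t,w)=\Big(s-\Delta_1,\ \ \Delta_2,\ \ \tfrac14\big(w+V(w)\big)-\tau w^*\Big). \tag{4.6}$$

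We verify (4.4). Treat $r_1,\dots,r_4$ as free variables, with multipliers $\lambda_j=\frac16,\frac1{18},\frac1{36},\frac1{60}$. Replace the positive parts in $V$ by free variables $\rho_i$, with rational multipliers $\mu_i>|a_i|$ such that $\sum\mu_i\le1/8$. Put $v=\frac14\sum\rho_ia_i-\tau w^*$. The terms in $s$ and $t$ cancel, and the left side of (4.4) is the sum of

$$\begin{aligned}
S_1&=\textstyle\sum_j\lambda_jr_j^2-|\Delta|^2-\frac1{60}r_4\psi(w),\\
S_2&=\tfrac3{16}|w|^2+\tfrac12\langle w,v\rangle-|v|^2,\\
S_3&=\textstyle\sum_i\mu_i\rho_i(\rho_i-\langle\ell_i,w\rangle).
\end{aligned}$$

The Cauchy–Schwarz inequality gives

$$|\Delta|^2\le\tfrac23\sum_{j\le4}\lambda_jr_j^2,\qquad \tau^2\le162\sum_{j\le3}\lambda_jr_j^2,\qquad \Big|\sum\rho_ia_i\Big|^2\le\tfrac18\sum\mu_i\rho_i^2 .$$

Since $|w^*|\le1/48$, it follows that

$$\begin{aligned}
S_1&\ge\tfrac1{486}\tau^2-\tfrac1{80}|w|^2,\\
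S_2&\ge\tfrac18|w|^2-2|v|^2\ge\tfrac18|w|^2-\tfrac1{32}\textstyle\sum\mu_i\rho_i^2-\tfrac1{576}\tau^2,\\
S_3&\ge\tfrac12\textstyle\sum\mu_i\rho_i^2-\tfrac1{16}|w|^2 .
\end{aligned}$$

The sum is nonnegative, so Lemma 12 applies to $P$.

Whenever $s,t\ge0$ and $r_4=0$, we have $\tau=0$, and $P$ acts on $(s,t)$ by

$$(s,t)\mapsto\Big(\frac{7s-2t}{12},\ \frac{s+t}6\Big).$$

This mapping has eigenvectors $(1,2)$ and $(2,1)$, with eigenvalues $1/4$ and $1/2$.

Start at $\xi_0=(1,2,w_1)$. If the machine does not halt, then $r_4=0$ throughout, and $P^k(\xi_0)=4^{-k}(1,2,w_{k+1})$. This sequence does not terminate.

Suppose instead that $(w_k)$ returns to $w_0$, and that the first return takes more than $n$ steps. The sequence then reaches a positive multiple of $(1,2,w_0)$, and by homogeneity we may take the multiple to be $1$. At this point $r_4=\psi_0$. By the choice of $\kappa$, the next $n$ points are

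$$4^{-j}\big((1,2)-2^{j-n}(2,1),\ w_j\big),\qquad j=1,\dots,n .$$

Indeed, $2s-t<0$ and $\psi(w_j)\le0$ at all of them, so $r_4=0$, and $s,t\ge0$ for $j<n$.

The last of these points is $4^{-n}(-1,1,w_n)$. There $r_1=r_2=r_4=0$ and $r_3=\tau=4^{-n}$. By (4.6) and the choice of $w^*$, the next two points are

$$4^{-n}\big(-\tfrac{37}{36},\tfrac1{18},0\big),\qquad 4^{-n}\big(-\tfrac{37}{36},0,0\big),$$

and the second is fixed.

Given an input, we can test directly whether $(w_k)$ returns within $n$ steps. If it does not, Lemma 12 produces a solvable problem (4.1) and a starting point whose sequence terminates exactly when the machine halts. The number of variables does not depend on the input. A decision procedure for termination would therefore decide halting. □

## Bibliography

1. H. H. Bauschke and M. N. Dao, On the finite convergence of the Douglas–Rachford algorithm for solving (not necessarily convex) feasibility problems in Euclidean spaces, SIAM J. Optim. 27 (2017) 507–537.
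2. H. H. Bauschke, M. N. Dao, D. Noll and H. M. Phan, On Slater's condition and finite convergence of the Douglas–Rachford algorithm, arXiv:1504.06969.
3. H. H. Bauschke, M. N. Dao, D. Noll and H. M. Phan, Proximal point algorithm, Douglas–Rachford algorithm and alternating projections: a case study, arXiv:1501.06603.
4. C. H. Bennett, Logical reversibility of computation, IBM J. Res. Develop. 17 (1973) 525–532.
5. V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis, The stability of saturated linear dynamical systems is undecidable, J. Comput. System Sci. 62 (2001) 442–462.
6. S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein, Distributed optimization and statistical learning via the alternating direction method of multipliers, Found. Trends Mach. Learn. 3 (2011) 1–122.
7. M. N. Dao, M. Dressler, H. Liao and V. Roshchina, Douglas–Rachford is the best projection method, arXiv:2310.17077.
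8. M. Fazlyab, A. Robey, H. Hassani, M. Morari and G. J. Pappas, Efficient and accurate estimation of Lipschitz constants for deep neural networks, Adv. Neural Inf. Process. Syst. 32 (2019).
9. M. C. Ferris, Finite termination of the proximal point algorithm, Math. Programming 50 (1991) 359–366.
10. J. Franks, Generalizations of the Poincaré–Birkhoff theorem, Ann. of Math. 128 (1988) 139–151.
11. M. Journée, Yu. Nesterov, P. Richtárik and R. Sepulchre, Generalized power method for sparse principal component analysis, J. Mach. Learn. Res. 11 (2010) 517–553.
12. J. Kari and N. Ollinger, Periodicity and immortality in reversible computing, MFCS 2008, Lecture Notes in Comput. Sci. 5162, 419–430.
13. J. Lawrence and J. E. Spingarn, On fixed points of non-expansive piecewise isometric mappings, Proc. London Math. Soc. (3) 55 (1987) 605–624.
14. J. Liang, J. Fadili and G. Peyré, Local convergence properties of Douglas–Rachford and ADMM, arXiv:1606.02116.
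15. F. J. Luque, Asymptotic convergence analysis of the proximal point algorithm, SIAM J. Control Optim. 22 (1984) 277–293.
16. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.
17. C. Moore, Unpredictability and undecidability in dynamical systems, Phys. Rev. Lett. 64 (1990) 2354–2357.
18. J.-J. Moreau, Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965) 273–299.
19. R. T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976) 877–898.
20. H. T. Siegelmann and E. D. Sontag, On the computational power of neural nets, J. Comput. System Sci. 50 (1995) 132–150.
21. J. E. Spingarn, A primal-dual projection method for solving systems of linear inequalities, Linear Algebra Appl. 65 (1985) 45–62.
22. J. E. Spingarn, Proximal Point Algorithm in Mathematical Programming, Progress Report and Final Report, NSF grant DMS-8506712, Georgia Institute of Technology, 1985–1987.
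23. A. Tarski, A Decision Method for Elementary Algebra and Geometry, University of California Press, 1951.
24. D. Turaev, Maps close to identity and universal maps in the Newhouse domain, Comm. Math. Phys. 335 (2015) 1235–1277.
25. R. Wang and I. R. Manchester, Direct parameterization of Lipschitz-bounded deep networks, Proc. 40th Int. Conf. Machine Learning (2023).
26. F. W. Wilson, On the minimal sets of non-singular vector fields, Ann. of Math. 84 (1966) 529–536.
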